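\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\ave}{\mathbf E}
\newcommand{\lea}{\preccurlyeq}
\newcommand{\eps}{\varepsilon}
\newcommand{\gain}{g_{\sigma,\alpha}(\omega|\rho)}

\title{A converse to Levin's conservation inequalities of 1974\\
in the presence of side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic and probabilistic algorithms essentially cannot increase the
mutual information of infinite sequences, as defined by Levin in 1974. We
find all random sources that have this property when arbitrary side
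information is kept along with the input. A source satisfies the
conservation inequality if and only if it is dominated, up to a constant
factor, by the output distribution of a universal probabilistic algorithm.
The best constant in the inequality is the logarithm of the best such factor,
up to $O(1)$. A source keeps finite information almost surely finite if and
only if for every $\eps>0$ some algorithm, given $n$, computes the
distribution of its first $n$ bits with total variation error at most $\eps$.
The second class is strictly larger: it contains a source concentrated on an
effectively closed set that every probabilistic algorithm hits with
probability zero.
\end{abstract}

\section{Conservation of information: the question}

\begin{definition}[\cite{PPI}]\label{def1}
The mutual information of infinite binary sequences $\alpha$ and $\beta$ is
$$
I(\alpha:\beta)=\log\sum_{x,y\in\Xi}2^{I(x:y)-K^\alpha(x)-K^\beta(y)},
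$$
where $I(x:y)=K(x)+K(y)-K(x,y)$. The sequences are \emph{independent} if
$I(\alpha:\beta)<\infty$.
\end{definition}

Our notation mostly follows~\cite{ver}:
\begin{itemize}
\item $\Xi$ and $\Omega$ are the sets of finite and of infinite binary
sequences, $\omega_{1:n}$ is the $n$-bit prefix of $\omega$, and $\Omega_x$
is the set of infinite extensions of $x$. An \emph{antichain} is a set of
strings none of which is a prefix of another.
\item $K$ is prefix complexity and $K^\gamma$ is prefix complexity with oracle
$\gamma$. We put $m=2^{-K}$ and $m^\gamma=2^{-K^\gamma}$. Logarithms are binary.
\item $\pair{\sigma,\rho}$ and $\pair{\sigma,\rho,\omega}$ are formed by
interleaving. For $u\in\Xi$ we put $\tilde u=0^{|u|}1u000\dots$
\item A \emph{source} is an arbitrary Borel probability measure on $\Omega$,
and $\lambda$ is the uniform measure. For a measure $\mu$ we write $\mu(x)$
for $\mu(\Omega_x)$. For any function $q$ on strings,
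$q(B)=\sum_{x\in B}q(x)$.
\item $\lea$ is inequality up to a constant factor. The constants in $\lea$
and $O(1)$ are \emph{absolute}: they depend only on the universal machines.
\end{itemize}

Levin announced the following two laws in~\cite{PPI}. Vereshchagin gave
complete proofs in~\cite[Theorems 5 and 6]{ver}.

\begin{theorem}[\cite{PPI,ver}]\label{known}
(a) If an algorithmic operator $A$ maps $\rho$ to an infinite sequence, then
$I(A(\rho):\alpha)\le I(\rho:\alpha)+K(A)+O(1)$ for all $\alpha$.

(b) If a machine $T$ computes a source $P_\rho$ from every oracle $\rho$, then
there is $c_T$ such that for all $\rho,\alpha$
$$
\ave_{P_\rho(\omega)}2^{I(\pair{\rho,\omega}:\alpha)}\le 2^{I(\rho:\alpha)+c_T}.
$$
\end{theorem}

These laws support Levin's independence postulate, an informational version
of the Church--Turing thesis~\cite{l84,forb}. How much of the thesis do they
capture? In other words, which processes besides algorithms obey them?

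As it stands, item (a) has no converse. There are non-computable $\omega$ for
which $I(\omega:\alpha)$ is bounded in $\alpha$~\cite[Theorem 7(b)]{ver}, and
a process that always outputs such an $\omega$ satisfies (a) with some
constant. Algorithms, however, obey the laws also when an unrelated sequence
$\sigma$ is kept along with the input: apply Theorem~\ref{known} to the input
$\pair{\sigma,\rho}$. This is the property that we characterize.

\begin{definition}
Fix an input $\rho\in\Omega$. A pair $(\sigma,\alpha)$ of infinite sequences
is \emph{admissible} if $I(\pair{\sigma,\rho}:\alpha)<\infty$. For such a pair
the \emph{information gain} of an outcome $\omega$ is
$$
\gain=I(\pair{\sigma,\rho,\omega}:\alpha)-I(\pair{\sigma,\rho}:\alpha).
$$
We call $\sigma$ the \emph{side information}.
\end{definition}

A source $P$ may conserve information in two senses. In both of them the
requirement is imposed for all admissible pairs.
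\begin{itemize}
\item It may satisfy the \emph{conservation inequality}
$P\{\gain\ge c+n\}\le2^{-n}$ with a fixed $c$. This happens exactly when $P$
is dominated by the output distribution of a probabilistic algorithm with
oracle $\rho$ (Theorem~\ref{converse}).
\item It may just \emph{conserve independence}, that is, have almost surely
finite gain. This happens exactly when the finite-dimensional distributions
of $P$ can be computed from $\rho$ with any fixed total variation error, by an
algorithm that may depend on the error (Theorem~\ref{indep}). The outcome of
any other source is, with positive probability, a key that turns some
$\sigma$ independent of a random $\alpha$ into $\alpha$ itself
(Theorem~\ref{key}).
\end{itemize}
The gap between the two notions opens as soon as $2^{-n}$ is multiplied by an
unbounded non-decreasing computable function. Then there is a source that
obeys the bound and is singular to every probabilistic algorithm
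(Theorem~\ref{example}).

\begin{remark}\small
The closest earlier result concerns another, more involved, notion of mutual
information, which Levin introduced later. For that notion, probabilistic
algorithms hit a set with probability zero if and only if all its members
have infinite information about one and the same sequence; see~\cite{l84}
and the variant in~\cite[Section 3.1]{sets}. For Definition~\ref{def1} this
is false, by the example above. Under Definition~\ref{def1} even continuum
many sequences are independent of themselves~\cite{herbert}, see
also~\cite{hw}. On the other hand, all completions of Peano
arithmetic~\cite{forb}, and all members of deep $\Pi^0_1$ classes~\cite{bp},
have infinite information about the halting problem.

For finite strings, side information does not single out algorithms. The map
$x\mapsto\pair{x,K(x)}$ changes $I(\pair{v,x}:y)$ by only $O(1)$ for all
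strings $v,y$, although $K(K(x)|x)$ is unbounded~\cite{gacs}.
\end{remark}

\section{Semimeasures and locked messages}

The proofs rely on the facts listed below. The standard ones can be found
in~\cite{suv,dh}.

\begin{enumerate}
\item\label{fmax} If a program $p$ with oracle $\gamma$ enumerates from below
a function $f:\Xi\to\R_{\ge0}$ with $\sum_zf(z)\le1$, then
$f(z)\lea2^{K(p)}m^\gamma(z)$.

\item\label{flin} Definition~\ref{def1} is linear in $m^\gamma$:
$$
2^{I(\gamma:\alpha)}=\sum_zm^\gamma(z)F_\alpha(z),\qquad
F_\alpha(z)=\sum_y\frac{m(z,y)\,m^\alpha(y)}{m(z)\,m(y)}.
$$
We have
$$
F_\alpha(z)\lea\frac1{m(z)},\qquad
F_{\tilde u}(z)\lea2^{K(u)},\qquad
\int F_\alpha(z)\,d\lambda(\alpha)\lea1.
$$
The first bound follows from $m(z,y)\lea m(y)$. The other two follow from
$\sum_ym(z,y)\lea m(z)$, combined with $m^{\tilde u}(y)\lea2^{K(u)}m(y)$ and
with $\int m^\alpha(y)\,d\lambda(\alpha)\lea m(y)$, respectively.

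\item\label{flow} Keeping one diagonal term of the sum gives
$I(\gamma:\alpha)\ge K(z)-K^\gamma(z)-K^\alpha(z)-O(1)$ for every $z$.

\item\label{ftree} A \emph{tree semimeasure} is a function $\nu:\Xi\to[0,1]$
with $\nu(x)\ge\nu(x0)+\nu(x1)$. Each of them is bounded above by a source.
Let $M^\rho(x)$ be the probability that a fixed universal probabilistic
algorithm with oracle $\rho$ prints a finite or infinite extension of $x$.
This is a positive tree semimeasure, enumerable from below uniformly in
$\rho$. If one machine enumerates from below a tree semimeasure $\nu^\rho$
for every oracle $\rho$, then $\nu^\rho\le CM^\rho$, where $C$ depends only
on the machine~\cite{zl}. Without an oracle we write $M$.

\item\label{frand} A sequence $\alpha$ is Martin-L\"of random relative to
$\gamma$ if and only if $\sum_n2^nm^\gamma(\alpha_{1:n})<\infty$~\cite{gacs80}.

\item\label{fw} Define $m_t^\gamma$ like $m^\gamma$, counting only programs of
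length at most $t$ that halt in fewer than $t$ steps and query only the first
$t$ bits of $\gamma$. Then $m_0^\gamma=0$ and $m_t^\gamma$ increases to
$m^\gamma$. Fix $\sigma,\rho$. For a string $x$ of length $t\ge1$ let
$$
w(x,z)=m_t^{\pair{\sigma,\rho,\omega}}(z)-m_{t-1}^{\pair{\sigma,\rho,\omega}}(z),
\qquad w(x)=\sum_zw(x,z),
$$
where $\omega$ is any element of $\Omega_x$. For the empty $x$ let both be
zero. These non-negative rational numbers are computable from
$\pair{\sigma,\rho}$, and every finite measure $\mu$ satisfies
\begin{equation}\label{eqw}
\int m^{\pair{\sigma,\rho,\omega}}(z)\,d\mu(\omega)=\sum_x\mu(x)w(x,z),
\qquad \sum_x\mu(x)w(x)\le\mu(\Omega).
\end{equation}
\end{enumerate}

The side information that we construct always has the following format.

\begin{definition}
A \emph{record} is a triple $(i,S,u)$ consisting of a \emph{tag} $i\in\N$, a
\emph{lock} $S$, which is a clopen subset of $\Omega$, and a \emph{message}
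$u\in\Xi$. We number all records effectively without repetitions and encode
the $j$th one by $1^j0$. A sequence of records is identified with the
concatenation of their codes. A \emph{history} is a finite sequence of records.

To \emph{open the tag $i$} in $\sigma$ with the key $\omega$ means to find the
first record of $\sigma$ with tag $i$ whose lock contains $\omega$, and to
read its message.
\end{definition}

Fix $\rho$. For a history $\tau$ whose code has $t$ bits, let
$$
m_\tau(z)=m_t^{\pair{\sigma,\rho}}(z),\qquad h(\tau)=\sum_zm_\tau(z),
$$
where $\sigma$ is any sequence that starts with $\tau$. The function $m_\tau$
has finite support, and $h(\tau)\in[0,1]$ is a rational number computable
from $\tau$ with oracle $\rho$. Along the initial histories of an infinite
sequence of records $\sigma$, the functions $m_\tau$ increase to
$m^{\pair{\sigma,\rho}}$.

\begin{definition}
An \emph{$(i,S)$-extension} of a history $\tau$ is a history $\tau'$ obtained
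by appending a record with tag $i$, lock $S$ and any message, and then zero or
more records with tags greater than $i$. It is \emph{$r$-costly} if
$h(\tau')>h(\tau)+r$.
\end{definition}

A costly extension, if there is one, can be found by a search with oracle
$\rho$. If there is none, then a message under the lock $S$ is almost
invisible without a key: the programs that reach it add at most $r$ to the
total mass of $m^{\pair{\sigma,\rho}}$.

\section{The converse of the conservation inequalities}

\begin{theorem}\label{converse}
There is an absolute constant $C$ such that the following holds for every
source $P$, every $\rho\in\Omega$ and every real $c$.

(a) If $P(x)\le2^cM^\rho(x)$ for all $x$, then
$\ave_{P(\omega)}2^{\gain}\le2^{c+C}$ for all admissible pairs
$(\sigma,\alpha)$.

(b) If $P\{\omega\mid\gain\ge c+n\}\le2^{-n}$ for all $n\in\N$ and all
admissible pairs, then $P(x)\le2^{c+C}M^\rho(x)$ for all $x$. It is enough to
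assume this for computable $\sigma$ and $\alpha$.
\end{theorem}

By Markov's inequality, the conclusion of (a) implies the hypothesis of (b)
with $c+C$ in place of $c$. So the expectation bounded and the probability
bounded forms of the conservation inequality have the same best constant,
namely
$$
\log\sup_x\frac{P(x)}{M^\rho(x)}+O(1).
$$
Sum the inequality $P\le2^cM^\rho$ over the $n$-bit extensions of a string
and let $n$ grow. We see that it says precisely that the distribution of the
infinite outputs of the universal algorithm is at least $2^{-c}P$.

Since $C$ does not depend on $\rho$, the theorem applies to arbitrary
families $P_\rho$, measurable or not. For a source that does not depend on
the input, no side information needs to be added to the statement. Indeed,
taking $\rho=000\dots$, we find that the inequality of Theorem~\ref{known}(b)
holds for the constant family $P$ if and only if $P/M$ is bounded.

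The main step is the following lemma.

\begin{lemma}\label{hide}
For all $\rho\in\Omega$ and $x\in\Xi$ there are a computable sequence $\sigma$
and a string $u$ such that $(\sigma,\tilde u)$ is admissible and
$$
I(\pair{\sigma,\omega}:\tilde u)\ge
I(\pair{\sigma,\rho}:\tilde u)-\log M^\rho(x)-O(1)
\quad\text{for all }\omega\in\Omega_x.
$$
\end{lemma}

\begin{proof}
Call a history \emph{free for $y$} if the locks of all its records with tag
$0$ are disjoint from $\Omega_y$. We look for a history that is free for $x$
and has no $r$-costly $(0,\Omega_x)$-extension, where $r\lea M^\rho(x)$.

List effectively all pairs $(x_a,r_a)$, $a=1,2,\dots$, of a string and a
positive rational. With oracle $\rho$ we run processes $1,2,\dots$ in
parallel, one step of one process at a time. They share a finite set
$\mathcal H$ of histories, which at first contains only the empty history.
Process $a$ tries to complete $n_a=2^{a+2}$ consecutive \emph{rounds}. At the
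start of a round it copies the current $\mathcal H$. For every history in the
copy that is free for $x_a$, it searches for an $r_a$-costly
$(0,\Omega_{x_a})$-extension. When all these searches have ended, it adds the
extensions found to $\mathcal H$, and the round is over. The process
\emph{succeeds} if it completes all its rounds.

Call a finite set $J$ of successful processes \emph{separated} if the
cylinders $\Omega_{x_a}$, $a\in J$, are pairwise disjoint. We claim that then
\begin{equation}\label{eqpack}
\sum_{a\in J}r_a\le2.
\end{equation}
Choose one round of each $a\in J$, uniformly and independently. Let $a<b$. If
a round of $a$ and a round of $b$ overlap in time, then one of them starts
during the other. A round starts during at most one round of the other
process, so there are at most $n_a+n_b$ overlapping pairs. Hence the chosen
rounds overlap with probability at most $(n_a+n_b)/(n_an_b)\le2^{-a-1}$.
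Discard $b$ if its chosen round overlaps that of some $a<b$ in $J$. This has
probability at most $1/2$. So for some choice the remaining processes carry
at least half of the sum in~\eqref{eqpack}.

The chosen rounds of the remaining processes are disjoint. Let
$a_1,\dots,a_l$ be these processes in the order of their rounds, and let
$\tau_0$ be the empty history. Define $\tau_j$ to be the extension of
$\tau_{j-1}$ found in the chosen round of $a_j$. It exists, because
$\tau_{j-1}$ is in $\mathcal H$ when that round starts and is free for
$x_{a_j}$: its locks with tag $0$ are the cylinders of $a_1,\dots,a_{j-1}$.
Therefore $r_{a_1}+\dots+r_{a_l}\le h(\tau_l)\le1$, and~\eqref{eqpack} follows.

Let $\nu^\rho(y)$ be the supremum of $\frac12\sum_{a\in J}r_a$ over the
separated sets $J$ in which all the strings $x_a$ extend $y$.
By~\eqref{eqpack} this is a tree semimeasure, and it is enumerable from below
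uniformly in $\rho$. By item~\ref{ftree} there is an absolute constant $C_0$
such that $r_a\le C_0M^\rho(x_a)$ for every successful $a$.

Now take $a$ with $x_a=x$ and $C_0M^\rho(x)<r_a\le2C_0M^\rho(x)$. This process
does not succeed, so one of its searches never ends. Thus some history $\tau$
is free for $x$ and has no $r_a$-costly $(0,\Omega_x)$-extension. Choose $u$
so complex that
$$
\sum_z\frac{m_\tau(z)}{m(z)}\le r_a2^{K(u)};
$$
the sum has finitely many non-zero terms. Let $\sigma$ consist of $\tau$, the
record $(0,\Omega_x,u)$, and infinitely many copies of a fixed record with
tag $1$. The non-negative function $m^{\pair{\sigma,\rho}}-m_\tau$ has total
mass at most $r_a$. By item~\ref{flin},
$$
2^{I(\pair{\sigma,\rho}:\tilde u)}\lea\sum_z\frac{m_\tau(z)}{m(z)}+r_a2^{K(u)}
\lea M^\rho(x)\,2^{K(u)}.
$$
On the other hand, opening the tag $0$ in $\sigma$ with any key
$\omega\in\Omega_x$ yields $u$. So $K^{\pair{\sigma,\omega}}(u)=O(1)$, and
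item~\ref{flow} gives $I(\pair{\sigma,\omega}:\tilde u)\ge K(u)-O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
(a) This is the averaging argument of~\cite{ver}, applied to a semimeasure.
The function $z\mapsto\sum_xM^\rho(x)w(x,z)$ is enumerated from below by a
fixed program with oracle $\pair{\sigma,\rho}$. Its sum is at most $1$
by~\eqref{eqw}, as $M^\rho$ is bounded by a source. Hence
$$
\int m^{\pair{\sigma,\rho,\omega}}(z)\,dP(\omega)
\le2^c\sum_xM^\rho(x)w(x,z)\lea2^cm^{\pair{\sigma,\rho}}(z).
$$
Multiply by $F_\alpha(z)$ and sum over $z$.

(b) Let $P(x)>0$. By Lemma~\ref{hide} and Theorem~\ref{known}(a), some
computable admissible pair has gain at least $-\log M^\rho(x)-C_1$ everywhere
on $\Omega_x$, where $C_1$ is absolute. Put $n=\lfloor-\log P(x)\rfloor+1$.
Since $P(x)>2^{-n}$, the gain is less than $c+n$ somewhere on $\Omega_x$. Thus
$-\log M^\rho(x)-C_1<c-\log P(x)+1$.
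\end{proof}

For deterministic processes we get an exact form of Theorem~\ref{known}(a)
and its converse.

\begin{theorem}\label{det}
(a) For all $\rho,\omega\in\Omega$,
$$
\sup_{\sigma,\alpha}\big(I(\pair{\sigma,\omega}:\alpha)-I(\pair{\sigma,\rho}:\alpha)\big)
=-\log\inf_nM^\rho(\omega_{1:n})+O(1).
$$
The supremum is over admissible pairs, and both sides may be infinite.

(b) Let $\Phi$ be an arbitrary partial map from $\Omega$ to $\Omega$. There is
$c$ such that
$$
I(\pair{\sigma,\Phi(\rho)}:\alpha)\le I(\pair{\sigma,\rho}:\alpha)+c
$$
for all $\sigma,\alpha$ and all $\rho$ in the domain of $\Phi$ if and only if
there are finitely many algorithmic operators $A_1,\dots,A_k$ such that for
each $\rho$ in the domain $\Phi(\rho)$ is one of $A_1(\rho),\dots,A_k(\rho)$.
\end{theorem}

\begin{proof}
(a) The lower bound is Lemma~\ref{hide}. For the upper bound apply
Theorem~\ref{converse}(a) to the point mass at $\omega$, and drop $\rho$ from
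the triple by Theorem~\ref{known}(a).

(b) The ``if'' part follows from Theorem~\ref{known}(a). Conversely, by (a)
there is $k$ such that, for each $\rho$ in the domain, all prefixes of
$\Phi(\rho)$ lie in the tree $\{x\mid M^\rho(x)>1/k\}$. Enumerate this tree
with oracle $\rho$, parents before children. Give the root the label $1$. The
first enumerated child of a string inherits its label, and the second child
gets the least unused label. At each moment there are as many labels as
leaves. The leaves form an antichain, so there are fewer than $k$ of them. The
strings with label $i$ form a chain, and we let $A_i$ print its union. Some
label is carried by infinitely many prefixes of $\Phi(\rho)$, and the
corresponding operator prints $\Phi(\rho)$.
\end{proof}

\section{A conservation inequality for approximately known sources}

Suppose that for every $n$ we can compute the distribution of the first $n$
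bits of a source with error $\eps$. The approximations need not be consistent
with each other, so the errors made for different $n$ might add up. The next
theorem shows that they do not. In Section~\ref{sindep} it is used with
$R=P$; other measures $R$ are needed in Section~\ref{sexample}.

\begin{theorem}\label{robust}
Let $P$ be a source, let $\eps,b$ be positive rationals, and let $R$ be a
measure on $\Omega$ with $R(\Omega)\le b$. Assume that a program $p$ with
oracle $\rho$ computes functions $Q_n:\{0,1\}^n\to\Q_{\ge0}$ such that
$$
P(E)\le Q_n(E)+\eps\quad\text{and}\quad Q_n(E)\le R(E)+\eps
$$
for all $n$ and all $E\subseteq\{0,1\}^n$. Then for every $\sigma$ there is a
closed set $G$ with $P(G)\ge1-6\eps$ such that for all $z$
\begin{equation}\label{eqdom}
\int_Gm^{\pair{\sigma,\rho,\omega}}(z)\,dP(\omega)
\lea b\,2^{K(p,\eps,b)}\,m^{\pair{\sigma,\rho}}(z).
\end{equation}
Consequently, for all admissible pairs and all real $t$,
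\begin{equation}\label{eqtail}
P\{\omega\mid\gain\ge t\}\le6\eps+b\,2^{K(p,\eps,b)-t+O(1)}.
\end{equation}
\end{theorem}

\begin{proof}
Take $w$ from item~\ref{fw} and let $X=\{x\mid w(x)>0\}$. For $|x|\le n$ write
$Q_n(x)$ for the total $Q_n$-weight of the extensions of $x$. With oracle
$\pair{\sigma,\rho}$ we enumerate from below a function $q:X\to\R_{\ge0}$,
starting from zero.

Consider the pairs $(B,n)$ where $B\subseteq X$ is a non-empty antichain of
strings of length at most $n$. Visit each of them infinitely often. At a visit
we \emph{act} if the current $q$ satisfies
\begin{equation}\label{eqact}
q(B)+\eps\le Q_n(B)/2.
\end{equation}
To act, let $a=\min_{x\in B}w(x)$ and add $aQ_n(x)/w(x)$ to $q(x)$ for every
$x\in B$. This increases the sum $\sum_xw(x)q(x)$ by $aQ_n(B)$.

We bound that sum by means of the potential
$$
\Psi=\sum_{x\in X}w(x)\min\{q(x),R(x)\},
$$
which is at most $b$ by~\eqref{eqw}. In an action, the term of $x\in B$ grows by
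$$
\min\big\{aQ_n(x),\ w(x)\max\{R(x)-q(x),0\}\big\}
\ge a\big(\min\{Q_n(x),R(x)\}-q(x)\big),
$$
where $q$ is taken before the action. Apply the assumption
$Q_n(E)\le R(E)+\eps$ to the $n$-bit extensions of those $x\in B$ for which
$Q_n(x)>R(x)$. It gives $\sum_{x\in B}\min\{Q_n(x),R(x)\}\ge Q_n(B)-\eps$. So
by~\eqref{eqact} the potential grows by at least $aQ_n(B)/2$. It follows that
the limit function $q$ satisfies
\begin{equation}\label{eqcost}
\sum_{x\in X}w(x)q(x)\le2b.
\end{equation}

Every action for a given pair $(B,n)$ adds the same positive amount to this
sum, so~\eqref{eqact} eventually fails for that pair. Thus the limit function
satisfies, for every finite antichain $B\subseteq X$,
$$
P(B)\le2q(B)+3\eps.
$$
Let $B^*$ consist of the prefix-minimal elements of
$\{x\in X\mid P(x)>4q(x)\}$. For finite $B\subseteq B^*$ we get
$P(B)\le P(B)/2+3\eps$, and hence $P(B^*)\le6\eps$. Let $G$ be the set of
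sequences with no prefix in $B^*$. Then $P(G\cap\Omega_x)\le4q(x)$ for all
$x\in X$. By~\eqref{eqw}, the integral in~\eqref{eqdom} is at most
$4\sum_{x\in X}q(x)w(x,z)$. Given $p$ and $\eps$, this function of $z$ is
enumerable from below with oracle $\pair{\sigma,\rho}$, and by~\eqref{eqcost}
its sum is at most $8b$. Item~\ref{fmax} now gives~\eqref{eqdom}.

To obtain~\eqref{eqtail}, multiply~\eqref{eqdom} by $F_\alpha(z)$, sum over
$z$, and use Markov's inequality on $G$.
\end{proof}

\section{Sources that conserve independence}\label{sindep}

Throughout this section $\rho$ is fixed and all measures are finite. We write
$\|\cdot\|$ for the total variation norm.

\begin{definition}
A measure $\mu$ on $\Omega$ is \emph{$\rho$-approximable} if for every
$\eps>0$ there is a $\rho$-computable sequence of functions
$Q_n:\{0,1\}^n\to\Q_{\ge0}$ such that
$$
\sum_{|x|=n}|Q_n(x)-\mu(x)|\le\eps\quad\text{for all }n.
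$$
The algorithm may depend on $\eps$ in a non-effective way. For computable
$\rho$ we simply say \emph{approximable}.
\end{definition}

\begin{theorem}\label{indep}
For a source $P$ and a sequence $\rho$ the following are equivalent.

(a) $P$ is $\rho$-approximable.

(b) For every $\eps>0$ there is $c$ such that
$P\{\omega\mid\gain\ge c\}\le\eps$ for all admissible pairs.

(c) For all $\sigma,\alpha$: if $\alpha$ is independent of
$\pair{\sigma,\rho}$, then it is independent of $\pair{\sigma,\rho,\omega}$
for $P$-almost all $\omega$.

(d) For all $\sigma,\alpha$: if $\alpha$ is Martin-L\"of random relative to
$\pair{\sigma,\rho}$, then it is so relative to $\pair{\sigma,\rho,\omega}$
for $P$-almost all $\omega$.

(e) For all $\sigma,\alpha$: if $\alpha$ is not computable from
$\pair{\sigma,\rho}$, then it is not computable from
$\pair{\sigma,\rho,\omega}$ for $P$-almost all $\omega$.
\end{theorem}

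For the fair coin, (e) is the theorem of de Leeuw, Moore, Shannon and
Shapiro~\cite{dlmss} and of Sacks, and (d) follows from van Lambalgen's
theorem, see~\cite{dh}. Thus Theorem~\ref{indep} also finds all the sources
for which these two statements hold relative to every oracle. The necessity
of (a) comes from the following theorem.

\begin{theorem}\label{key}
Let a source $P$ be singular to every $\rho$-approximable measure. Then for
$\lambda$-almost every $\alpha$ there is $\sigma$ with these properties:

(a) $\alpha$ is independent of $\pair{\sigma,\rho}$ and is Martin-L\"of random
relative to it;

(b) for $P$-almost all $\omega$ the sequence $\pair{\sigma,\omega}$ computes
$\alpha$, and $I(\pair{\sigma,\omega}:\alpha)=\infty$;

(c) for $P$-almost all $\omega$ the sequence $\pair{\sigma,\rho,\omega}$
computes the halting problem relative to $\pair{\sigma,\rho}$.
\end{theorem}

We need three lemmas.

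\begin{lemma}\label{band}
(a) A measure that is absolutely continuous with respect to a
$\rho$-approximable measure is $\rho$-approximable.

(b) If a source $P$ is not $\rho$-approximable, then for some Borel set $E$
with $P(E)>0$ the source $P(\cdot|E)$ is singular to all $\rho$-approximable
measures.
\end{lemma}

\begin{proof}
(a) By the definition, the class of $\rho$-approximable measures is closed
under finite sums, under limits in norm, and under multiplication by a
non-negative rational-valued function of finitely many bits. Such functions
are dense among the non-negative elements of $L^1(\mu)$, for any $\mu$.

(b) Consider the Borel sets on which the restriction of $P$ is
$\rho$-approximable. By (a) and its proof, this family is closed under Borel
subsets and countable unions. So it has a member of maximal probability. Let
$E$ be the complement of that member; then $P(E)>0$. If $P(\cdot|E)$ were not
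singular to a $\rho$-approximable $\mu$, the Lebesgue decomposition would give
a subset of $E$ of positive probability on which $P$ is absolutely continuous
with respect to $\mu$. By (a), this contradicts maximality.
\end{proof}

The second lemma turns a very weak simulation of a source into arbitrarily
good simulations of a part of it. For a point mass it follows from Meyer's
theorem that a sequence with bounded $K(\omega_{1:n}|n)$ is
computable~\cite{loveland}. Our proof uses square roots of measures, as
in~\cite{kakutani}, and resembles the construction of an asymptotic center in
a uniformly convex space~\cite{edelstein}.

\begin{lemma}\label{amplify}
Let $P$ be a source and $\delta>0$. Let $Q_n$ be a $\rho$-computable sequence
of rational probability distributions on $\{0,1\}^n$ such that
$$
\sum_{|x|=n}\min\{P(x),Q_n(x)\}\ge\delta\quad\text{for all }n.
$$
Then there is a $\rho$-approximable source to which $P$ is not singular.
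\end{lemma}

\begin{proof}
For a measure $\mu$ put
$$
L_n(\mu)=\sum_{|x|=n}\sqrt{\mu(x)Q_n(x)},\qquad L(\mu)=\liminf_nL_n(\mu).
$$
Let $a$ be the supremum of $L$ over all sources. Then
$\delta\le L(P)\le a\le1$, and $L(\mu)\le a\sqrt{\mu(\Omega)}$ for every
measure $\mu$. We show that the supremum is attained at the required source.

Let $\mu,\nu$ be sources with densities $\varphi,\psi$ with respect to
$\pi=\mu+\nu$, and let $H(\mu,\nu)=\int\sqrt{\varphi\psi}\,d\pi$. We claim
that for all $s,t\ge0$
\begin{equation}\label{eqhell}
\big(sL(\mu)+tL(\nu)\big)^2\le a^2\big(s^2+t^2+2stH(\mu,\nu)\big).
\end{equation}
Let $\kappa$ be the measure with density
$\chi=(s\sqrt\varphi+t\sqrt\psi)^2$. Its total mass is the last bracket
in~\eqref{eqhell}. The averages $\varphi_n,\psi_n,\chi_n$ of the three
densities over the cylinders of length $n$ converge to these densities in
$L^1(\pi)$. Hence their square roots converge in $L^2(\pi)$, and
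$$
\sum_{|x|=n}\Big(\sqrt{\kappa(x)}-s\sqrt{\mu(x)}-t\sqrt{\nu(x)}\Big)^2
=\int\Big(\sqrt{\chi_n}-s\sqrt{\varphi_n}-t\sqrt{\psi_n}\Big)^2d\pi\to0.
$$
By the Cauchy--Schwarz inequality, $L_n(\kappa)-sL_n(\mu)-tL_n(\nu)\to0$. So
$L(\kappa)\ge sL(\mu)+tL(\nu)$, which proves~\eqref{eqhell}.

Let $0<\eta<1$ and assume that both $L(\mu)$ and $L(\nu)$ are at least
$a(1-\eta)$. Then~\eqref{eqhell} with $s=t=1$ gives $H(\mu,\nu)\ge1-4\eta$,
and therefore
\begin{equation}\label{eqclose}
\|\mu-\nu\|\le\|\sqrt\varphi-\sqrt\psi\|_2\,\|\sqrt\varphi+\sqrt\psi\|_2
\le2\sqrt{8\eta}<6\sqrt\eta.
\end{equation}
Thus a sequence of sources along which $L$ tends to $a$ converges in norm to a
source $\mu^*$. Since $|L_n(\mu)-L_n(\nu)|\le\sqrt{\|\mu-\nu\|}$, we have
$L(\mu^*)=a$. If $P$ were singular to $\mu^*$, then $H(\mu^*,P)=0$,
and~\eqref{eqhell} with $s=a$ and $t=L(P)$ would give $a^2+L(P)^2\le a^2$.
This is false.

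It remains to show that $\mu^*$ is $\rho$-approximable. Given a rational
$\eps>0$, fix $\eta\in(0,1)$ with $6\sqrt\eta<\eps/2$, a rational $r$ with
$a(1-\eta)\le r<a$, and $n_0$ such that $L_j(\mu^*)\ge r$ for all $j\ge n_0$.
Let $\mathcal C_N$ be the set of sources $\mu$ with $L_j(\mu)\ge r$ for
$n_0\le j\le N$. These sets decrease, contain $\mu^*$, and are compact in the
topology of convergence on cylinders. By~\eqref{eqclose}, every member of
their intersection is at distance less than $\eps/2$ from $\mu^*$. By
compactness, for each $n$ there are $N\ge n$ and a function
$Q':\{0,1\}^n\to\Q_{\ge0}$ such that
$$
\sum_{|x|=n}|Q'(x)-\mu(x)|\le\eps\quad\text{for all }\mu\in\mathcal C_N.
$$
This condition is a first-order statement about the $2^N$ real numbers
$\mu(y)$, $|y|=N$, whose rational coefficients are computable from $\rho$. It
is decidable by Tarski's theorem. So an algorithm with oracle $\rho$ that
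knows $\eps,r,n_0$ can find such $N$ and $Q'$ by search. As
$\mu^*\in\mathcal C_N$, the function $Q'$ is the required approximation.
\end{proof}

\begin{lemma}\label{sep}
Let a source $P$ be singular to all $\rho$-approximable measures. Let
$\mathcal W$ be a $\rho$-enumerable family of clopen sets, and let
$\delta\in(0,1)$ be rational. Then there is a clopen set $S$ such that either

(i) $S\in\mathcal W$ and $P(S)\le\delta$, or

(ii) $S\notin\mathcal W$ and $P(S)\ge1-\delta$.
\end{lemma}

\begin{proof}
Assume that there is no such $S$. Identify subsets of $\{0,1\}^n$ with clopen
sets. Given $n$, search for a rational probability distribution $Q_n$ on
$\{0,1\}^n$ such that every $E\subseteq\{0,1\}^n$ with $Q_n(E)\ge1-\delta/2$
belongs to $\mathcal W$. The search ends, because (ii) never holds and so any
distribution close enough to that of $\omega_{1:n}$ under $P$ will do.

Let $E=\{x\in\{0,1\}^n\mid Q_n(x)>P(x)\}$. Then
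$$
\sum_{|x|=n}\min\{P(x),Q_n(x)\}=P(E)+\big(1-Q_n(E)\big).
$$
If the second term is at most $\delta/2$, then $E\in\mathcal W$, and
$P(E)>\delta$ because (i) never holds. So the sum is always at least
$\delta/2$, contrary to Lemma~\ref{amplify}.
\end{proof}

The use of decoys in the next proof comes from the join theorem of Posner and
Robinson~\cite{pr}. Lemma~\ref{sep} takes the place of the fact that a
non-enumerable set differs from every enumerable one.

\begin{proof}[Proof of Theorem~\ref{key}]
For every $\alpha=\alpha_1\alpha_2\dots$ we build a sequence of records
$\sigma=\sigma(\alpha)$ in stages $k=1,2,\dots$ The construction is not
effective. Whenever it offers a choice, we take the first option in some
fixed order. Stage $k$ starts with a history $\tau$ and a number $i_k$ greater
than all tags in $\tau$. At first $\tau$ is empty and $i_1=0$.

Let $\mathcal W$ be the family of all $S$ for which $\tau$ has a
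$4^{-k}$-costly $(i_k,S)$-extension. Apply Lemma~\ref{sep} with
$\delta=8^{-k}$.
\begin{itemize}
\item In case (i), replace $\tau$ by such an extension, and repeat with the new
$\tau$. We call the new record with tag $i_k$ a \emph{decoy}.
\item In case (ii), put $\tau_k=\tau$. Let $i_{k+1}$ be the least number
greater than $i_k$ and than all tags in $\tau$. Append the record with tag
$i_k$, lock $S$ and a message that encodes $(i_{k+1},\alpha_k)$. This ends the
stage.
\end{itemize}
Each decoy comes with an increase of $h$ by more than $4^{-k}$. So the stage
ends after fewer than $4^k$ decoys.

All records added after stage $k$ have tags greater than $i_k$. Hence every
initial history of $\sigma$ longer than $\tau_k$ is an $(i_k,S)$-extension of
$\tau_k$, where $S$ is the last lock of stage $k$. None of these extensions is
costly, so
\begin{equation}\label{eqrest}
\sum_z\big(m^{\pair{\sigma,\rho}}(z)-m_{\tau_k}(z)\big)\le4^{-k}.
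\end{equation}

(a) Write $m^{\pair{\sigma,\rho}}=\sum_{k\ge0}d_k$, where $d_0=m_{\tau_1}$ and
$d_k=m_{\tau_{k+1}}-m_{\tau_k}$ for $k\ge1$. The function $d_k$ is
non-negative and has total mass at most $4^{-k}$. It depends only on
$v=\alpha_{1:k}$, so we denote it by $d_k^v$. Let
$T_\alpha(z)=F_\alpha(z)+2^{|z|}$ if $z$ is a prefix of $\alpha$, and
$T_\alpha(z)=F_\alpha(z)$ otherwise. By item~\ref{flin},
$\int T_\alpha(z)\,d\lambda(\alpha)\lea1$. Therefore
\begin{align*}
\int\sum_zm^{\pair{\sigma(\alpha),\rho}}(z)\,T_\alpha(z)\,d\lambda(\alpha)
&\le\sum_{k\ge0}\sum_{|v|=k}\sum_zd_k^v(z)\int T_\alpha(z)\,d\lambda(\alpha)\\
&\lea\sum_{k\ge0}2^k4^{-k}<\infty.
\end{align*}
So for almost every $\alpha$ the integrand is finite. By items~\ref{flin}
and~\ref{frand}, every such $\alpha$ satisfies (a). Fix one of them.

(b) The records of $\sigma$ with tag $i_k$ are the decoys of stage $k$,
followed by the last record of that stage. So opening the tag $i_k$ with the
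key $\omega$ leads to that last record, unless $\omega$ lies in the lock of a
decoy or outside the last lock. This exception has probability at most
$4^k8^{-k}=2^{-k}$. By the Borel--Cantelli lemma, for $P$-almost every
$\omega$ there is $k_0$ such that no exception occurs for $k\ge k_0$. An
algorithm with oracle $\pair{\sigma,\omega}$ that knows $i_{k_0}$ and
$\alpha_{1:k_0}$ opens the tags $i_{k_0},i_{k_0+1},\dots$ in turn, and thus
computes $\alpha$. By item~\ref{flow}, for some $c$ and all $n$,
$$
I(\pair{\sigma,\omega}:\alpha)\ge K(\alpha_{1:n})-2K(n)-c.
$$
The right hand side is unbounded, because $\alpha$ is random.

(c) The same algorithm finds $\tau_k$ for all $k\ge k_0$. Given also $\rho$,
it computes $m^{\pair{\sigma,\rho}}$ with any precision by~\eqref{eqrest}, and
hence the function $K^{\pair{\sigma,\rho}}$. For every $\gamma$, the halting
problem relative to $\gamma$ is computable from $\gamma$ and $K^\gamma$; this
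is the relativized form of the Turing completeness of $K$, see~\cite{suv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{indep}]
Assume (a). Theorem~\ref{robust} applies with $R=P$, $b=1$ and every rational
$\eps>0$. Its bound~\eqref{eqtail} gives (b), and (b) implies (c).

For (d), put $z=\alpha_{1:n}$ in~\eqref{eqdom}, multiply by $2^n$ and sum over
$n$. By item~\ref{frand}, $\alpha$ is random relative to
$\pair{\sigma,\rho,\omega}$ for almost all $\omega\in G$. The probability of
$G$ can be made arbitrarily close to $1$.

For (e) we use the majority vote of~\cite{dlmss}. Suppose that
$\pair{\sigma,\rho,\omega}$ computes $\alpha$ with positive probability. Then
one machine does so for all $\omega$ in a Borel set $E$ with $P(E)>0$. By
Lemma~\ref{band}(a), the source $P(\cdot|E)$ has $\rho$-computable
approximations $Q_n$ with error $1/3$. Let $E_{n,i,v}$ be the set of $n$-bit
strings $x$ such that the machine gives the answer $v$ for the $i$th bit
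within $n$ steps, using $\sigma$, $\rho$ and only the prefix $x$ of $\omega$.
For $v\ne\alpha_i$ this set has conditional probability $0$. For $v=\alpha_i$
its conditional probability tends to $1$. So a search for $n$ and $v$ with
$Q_n(E_{n,i,v})>1/2$ computes $\alpha_i$ from $\pair{\sigma,\rho}$.

Finally, assume that (a) fails. Apply Theorem~\ref{key} to the source
$P(\cdot|E)$ from Lemma~\ref{band}(b). The resulting $\sigma$ and $\alpha$
refute (c), (d) and (e), and hence also (b).
\end{proof}

In particular, Turing reducibility can be defined in terms of independence,
and we learn exactly for which sources the Posner--Robinson theorem holds
with one $\sigma$ for almost all outcomes.

\begin{corollary}
(a) A sequence $\omega$ is computable from $\rho$ if and only if, for all
$\sigma$, every sequence independent of $\pair{\sigma,\rho}$ is independent of
$\pair{\sigma,\omega}$.

(b) A source $P$ is singular to all approximable measures if and only if there
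is $\sigma$ such that $\pair{\sigma,\omega}$ computes the halting problem
relative to $\sigma$ for $P$-almost all $\omega$.
\end{corollary}

\begin{proof}
(a) One direction is Theorem~\ref{known}(a). If $\omega$ is not computable
from $\rho$, then the point mass at $\omega$ is not $\rho$-approximable. By
Lemma~\ref{band}(b), Theorem~\ref{key} applies to it.

(b) One direction is Theorem~\ref{key}(c). If $P$ is not singular to some
approximable measure, then by Lemma~\ref{band}(a) the source $P(\cdot|E)$ is
approximable for some $E$ with $P(E)>0$. Theorem~\ref{indep}(e) then excludes
every $\sigma$.
\end{proof}

\section{Conservation of independence and probabilistic algorithms}\label{sexample}

One might expect that a source which conserves independence is at least
absolutely continuous with respect to the output of a probabilistic algorithm.
This is false, even when the source misses the hypothesis of
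Theorem~\ref{converse}(b) by an arbitrarily slowly growing computable factor.

\begin{theorem}\label{example}
Let $f:\N\to\{1,2,\dots\}$ be computable, non-decreasing and unbounded. There
are an effectively closed set $Z\subseteq\Omega$ and an approximable source
$P$ with $P(Z)=1$ such that:

(a) every probabilistic algorithm prints a member of $Z$ with probability zero;

(b) for some constant $c$, all $\rho$, all admissible pairs and all $n\in\N$,
$$
P\{\omega\mid\gain\ge n\}\le c\,f(n)\,2^{-n}.
$$
\end{theorem}

\begin{proof}
Replacing $f(n)$ by $\min\{f(n),n+1\}$, we may assume that
$f(n)2^{-n}\to0$. Then (b) implies that $P$ is approximable, by
Theorem~\ref{indep}.

Let $b_k=2\prod_{i=1}^k(1+2^i)$ for $k\ge0$. Compute integers
$2\le l_1<l_2<\dots$ with $f(l_k)\ge2^kb_k$. Split the bit positions
computably into consecutive \emph{blocks}, so that for each $k\ge1$ there are
infinitely many blocks of length $l_k$, called blocks of \emph{type $k$}.

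We diagonalize against $M$ in the usual way, compare~\cite{forb,bp}. For each
$k\ge1$ a process starts at time $k$ and repeats the following steps. If the
current time is $t$, it picks a block of type $k$ that lies after position $t$
and after all the blocks it has picked before. Let $E$ be the set of strings
that end at the last position of this block and avoid the values that this
process has forbidden so far. The process waits until the approximation of $M$
from below shows that $M(E)>2^{-k}$. Then, for some value of the block, the
strings of $E$ with that value carry more than $2^{-k-l_k}$ of the weight found.
The process \emph{forbids} this value in this block.

Let $Z$ be the set of sequences in which no block has its forbidden value.
Under $P$ the blocks are independent, and each is uniformly distributed on its
permitted values.

(a) The strings removed by process $k$ at all its steps together form an
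antichain. So it forbids fewer than $2^{k+l_k}$ values and then waits forever.
Its last set $E$ has $M(E)\le2^{-k}$ and contains a prefix of every member of
$Z$. Since $k$ is arbitrary, item~\ref{ftree} gives (a).

(b) Define $P^t$ like $P$, using only the values forbidden by time $t$. Let
$Q_t(x)=2P^t(x)$ for $|x|=t$. These functions are computed by a program $p$
that ignores its oracle. Call a block \emph{pending} at time $t$ if it has been
picked by that time and gets a forbidden value later. There are finitely many
pending blocks, at most one of each type. A block that meets the first $t$
positions cannot be picked after time $t$. So, unless it is pending, it has the
same distribution under $P$ and $P^t$.

For a finite set $J$ of blocks that eventually get forbidden values, let $P_J$
be obtained from $P$ by setting each block in $J$ to its forbidden value. Let
$\pi_J$ be the product of the numbers $2^{-l}$ over the blocks in $J$, where
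$l$ is the length of the block. On the first $t$ bits, $P^t$ is a convex
combination of the sources $P_J$, where $J$ runs over the sets of pending
blocks. In this combination:
\begin{itemize}
\item the coefficient of $P_J$ is at most $\pi_J$;
\item the coefficient of $P_\varnothing=P$ is at least
$1-\sum_i2^{-l_i}\ge1/2$;
\item the sets $J$ containing a block of type greater than $k$ have total
coefficient at most $\sum_{i>k}2^{-l_i}\le2^{1-l_{k+1}}$.
\end{itemize}
For $k\ge0$ let $R_k=2\sum_J\pi_JP_J$, where $J$ now runs over all sets of
blocks with forbidden values that contain at most one block of each type
$i\le k$ and no other blocks. Fewer than $2^{i+l_i}$ blocks of type $i$ have
forbidden values, so $R_k(\Omega)\le b_k$. With $\eps_k=2^{2-l_{k+1}}$ we get,
for all $t$ and all $E\subseteq\{0,1\}^t$,
$$
P(E)\le Q_t(E)\le R_k(E)+\eps_k.
$$
Up to an additive constant depending on $f$, the complexity $K(p,\eps_k,b_k)$
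is at most $k$. Hence Theorem~\ref{robust} gives a constant $c'$ such that for
all $k$ and $n$
$$
P\{\omega\mid\gain\ge n\}\le24\cdot2^{-l_{k+1}}+c'\,2^kb_k\,2^{-n}.
$$
Take the least $k\ge0$ with $l_{k+1}\ge n$. If $k\ge1$, then $l_k<n$ and
$2^kb_k\le f(n)$. If $k=0$, then $2^kb_k=2$. In both cases the right hand side
is at most $(24+2c')f(n)2^{-n}$.
\end{proof}

So, under Definition~\ref{def1}, the method of forbidden
information~\cite{forb} does not reach every effectively closed task that
probabilistic algorithms cannot solve, even when side information is allowed.
Whenever $\sigma$ and $\alpha$ are independent, $P$-almost every member of $Z$
can be joined to $\sigma$ without destroying their independence.

\end{document}
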